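\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Identification and Minimax Estimation in Short Panels with Nonparametric Two-Way Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear, exponential and logit panel regressions with index $\theta(X_{i,t})+g(\alpha_i,\gamma_t)$, where $g$ is unknown, $\alpha_i$ may depend arbitrarily on the regressors, and the number of periods $T$ is fixed or small relative to the number of units $N$. Regressors are strictly exogenous and errors are heteroskedastic martingale differences. No injectivity, completeness or separation condition is placed on $g$. With continuous regressors of product support, a continuous nonparametric $\theta$ is identified up to its level whenever $\alpha_i$ takes fewer than $2^{T/2}$ values, and this is sharp for even $T$. For $d$-dimensional $\alpha_i$, the worst-case width of the identified set is exponentially small in $T$ if $g$ is H\"older, and equals $\exp(-2^{T/(2d)+O(\log T)})$ if $g$ is analytic. For linear $\theta$, under moment and non-collinearity conditions, we obtain minimax rates and attain them by minimising one singular value of a matrix of residual products. In the linear regression with analytic $g$ and $T=\lfloor(\log N)^{\tau}\rfloor$, where $d/\tau$ is not an integer, the minimax rate is $N^{-1/(4\lfloor d/\tau\rfloor+2)}$ up to logarithmic factors.
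\end{abstract}

\section{Introduction}

We determine how much a short panel can reveal about a common parameter when two-way heterogeneity is left nonparametric. The leading example is
\begin{equation}
Y_{i,t}=\theta(X_{i,t})+g(\alpha_i,\gamma_t)+\varepsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\label{eq:reg}
\end{equation}
where $g$ is unknown and the fixed effects $\alpha_i\in\R^d$ and $\gamma_t$ are unobserved. We also treat the exponential and logit models with the same index.

The available theory for \eqref{eq:reg} concerns long panels. \citet{FK2026a} identify $\theta$, $g$ and the fixed effects, up to normalisation, as $N,T\to\infty$. Like \citet{FW2023}, they start from a low-rank approximation of the matrix $\{g(\alpha_i,\gamma_t)\}$, and they then use its leading singular functions as proxies for the effects. Other estimators and inference procedures are developed in \citet{BLM2022}, \citet{BM2025}, \citet{FK2026b} and \citet{CF2026}. All of them estimate the heterogeneity of each unit from its own time series. Moreover, a low-rank sieve has fewer than $T$ terms, so smoothness in $\alpha$ only guarantees an approximation error of order $T^{-s/d}$ for $s$-smooth $g$ and $\exp(-cT^{1/d})$ for analytic $g$, however large $N$ is.

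We show that $T$ periods can control for exponentially many terms. The fundamental assumption is that, given the regressors and the fixed effects, the errors are martingale differences. This is implied by the conditional independence assumed in, e.g., \citet{BM2025}, and it allows any heteroskedasticity. It gives
\begin{equation}
\E\Bigl[\prod_{t\in A}\{Y_{i,t}-\theta(X_{i,t})\}\,\Big|\,X_i,\alpha_i\Bigr]=\prod_{t\in A}g(\alpha_i,\gamma_t)
\label{eq:products}
\end{equation}
for each of the $2^T$ sets of periods $A$. The right-hand sides are smooth functions of one $d$-dimensional variable, so they satisfy many approximate linear relations. The difficulty is to prove that a false $\theta$ cannot also produce such relations. We prove this for every $g$ in the class and every distribution of $\alpha_i$ given $X_i$, without identifying either of them.

In Section~\ref{sec:model} we put the three models in a common form. In Section~\ref{sec:id} we study identification of a nonparametric $\theta$ with continuous regressors. If $\alpha_i$ takes $K$ values, as in the grouped fixed effects model of \citet{BoM2015}, then $\theta$ is identified up to its level when $K^2<2^T$. The worst-case width of the identified set is exponentially small in $T$ for H\"older $g$ of any order, and doubly exponentially small for analytic $g$. Each statement comes with a converse.

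In Section~\ref{sec:est} we estimate a linear $\theta$. The minimax rates form a staircase,
\[
N^{-1/2},\quad N^{-1/6},\quad N^{-1/10},\quad\dots
\]
With $K$ groups and fixed $T$, the rate is exactly $N^{-1/(4b+2)}$ when $K$ lies between explicit numbers of order $T^b$ and $T^{b+1}$. In \eqref{eq:reg} with analytic $g$ and $T=\lfloor(\log N)^\tau\rfloor$, the same rate holds up to logarithms with $b=\lfloor d/\tau\rfloor$, provided $d/\tau$ is not an integer. Any positive power of $\log N$ periods therefore gives a polynomial rate in $N$. For H\"older $g$ and $\log N\le T\le N^{o(1)}$, the rate is $\exp\{-\Theta(\sqrt{\log N\log T})\}$, which is faster than every power of $T$. For the exponential and logit models we establish the staircase with a binary regressor, and with $\tau<1$ in the analytic case.

The closest earlier work is of three kinds. First, the quasi-differencing methods of \citet{HNR1988} and \citet{ALS2013} handle a number of linear factors below $T$. Our estimator with $b=0$ uses the same rank restriction. Second, products across periods are a standard tool for finite mixtures \citep{KS2009,AMR2009}. In particular, \citet{AMR2009} identify a mixture of $K$ product distributions from $2\lceil\log_2K\rceil+1$ binary variables, but only at generic parameter values. At other values the mixture can require $2K-1$ variables \citep{Teicher1963}, or be unidentified. We find that the logarithmic count holds for the common parameter without exceptions. Third, \citet{HS2008} and \citet{Freyberger2018} identify models with continuous latent variables from finitely many measurements under completeness conditions, and \citet{GLL2022} do so with errors independent of the latent variables. We make neither assumption.

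The proofs are collected in the appendices.

\section{Model and product moments}
\label{sec:model}

Write $Y_i$ and $X_i$ for the outcomes and regressors of unit $i$ over all periods. The time effects are unknown constants, and we set $g_t(\alpha)=g(\alpha,\gamma_t)$ and $G=(g_1,\dots,g_T)$. We drop the index $i$ when possible, and $\theta(X)$ denotes the vector with entries $\theta(X_t)$. For $u\in\R^T$ and $A\subseteq[T]=\{1,\dots,T\}$, let $u^A=\prod_{t\in A}u_t$, and let $1_A$ be the indicator vector of $A$. We write $\binom{T}{\le b}=\sum_{l\le b}\binom Tl$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the constants $d,s,\rho,d_x,\kappa,L$ introduced below.

\subsection{Assumptions}

\begin{assumption}[Sampling and errors]
\label{ass:model}
The vectors $(Y_i,X_i,\alpha_i)$ are i.i.d., $\E|Y_t|^T<\infty$, and for every $t$
\[
\E[Y_t\mid X,\alpha,Y_1,\dots,Y_{t-1}]=F\bigl(\theta(X_t)+g_t(\alpha)\bigr).
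\]
The link is known and is one of \textup{(R)} $F(u)=u$; \textup{(E)} $F(u)=e^u$; \textup{(L)} $F(u)=e^u/(1+e^u)$, with $Y_t\in\{0,1\}$.
\end{assumption}

A \emph{structure} consists of $\theta$, $g$ and a distribution of $(Y,X,\alpha)$ satisfying Assumption~\ref{ass:model}. The distribution of $\alpha$ given $X$ is unrestricted. In particular, $\alpha$ may be a function of $X$.

\begin{definition}
\label{def:classes}
We consider three classes of heterogeneity.
\begin{enumerate}
\item[\textup{(i)}] $\GG_K$: $\alpha$ takes at most $K$ values and $|g_t|\le1$.
\item[\textup{(ii)}] $\GG_{\rm an}$: $\alpha\in[-1,1]^d$, and each $g_t$ has a holomorphic extension, bounded by one, to the $d$-fold product of the open ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$.
\item[\textup{(iii)}] $\GG_{\rm H}$: $\alpha\in[-1,1]^d$, and each $g_t$ lies in the unit H\"older ball of order $s>0$.
\end{enumerate}
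\end{definition}

\subsection{Product moments}

It is convenient to store the $2^T$ moments as the coefficients of one polynomial. Let $\A$ be the space of polynomials $v=\sum_{A\subseteq[T]}v_Az^A$ in commuting variables $z_1,\dots,z_T$, multiplied according to the rule
\[
z_t^2=0\ \text{ in model (R)},\qquad z_t^2=z_t\ \text{ in models (E) and (L)}.
\]
In the second case $\A$ is the algebra of functions on $\{0,1\}^T$, and $v(1_A)=\sum_{B\subseteq A}v_B$ is the value at $1_A$. The norm $\|v\|_1=\sum_A|v_A|$ satisfies $\|vw\|_1\le\|v\|_1\|w\|_1$. Put $a(u)=u$ in model (R) and $a(u)=e^u-1$ otherwise, applied entrywise to vectors, and define
\[
\e(u)=\prod_{t=1}^T\{1+a(u_t)z_t\},\qquad u\in\R^T.
\]
In all three models $\e(u+u')=\e(u)\e(u')$ and $\|\e(u)\|_1\le\exp(\sum_t|u_t|)$. Let $\CC_g$ be the convex hull of the elements $\e(G(\alpha))$ as $\alpha$ varies. It is compact for each class in Definition~\ref{def:classes}.

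\begin{lemma}[Product moments]
\label{lem:moments}
Under Assumption~\ref{ass:model}, with $g$ in one of the three classes, the distribution of $(Y,X)$ determines a function $m(x)\in\A$ such that
\[
m(X)=\e(\theta(X))\,v(X),\qquad v(X)\in\CC_g,\qquad\text{almost surely}.
\]
Every $v\in\CC_g$ is invertible, with $\|v^{-1}\|_1\le(9T)^T$.
\end{lemma}

The space $\A$ has dimension $2^T$, whereas for $g\in\GG_K$ the set $\CC_g$ spans at most $K$ dimensions. The next lemma is the counterpart for smooth $g$.

\begin{lemma}[Approximate dimension]
\label{lem:approx}
Let $n$ and $l$ be positive integers. In each case below there is a subspace $V\subseteq\A$ such that every $v\in\CC_g$ has an approximation $\bar v\in V$ with the stated error for all $A$.
\begin{enumerate}
\item[\textup{(i)}] If $g\in\GG_{\rm an}$, then $\dim V\le n^d$ and $|v_A-\bar v_A|\le C2^{|A|}\rho^{-n}$.
\item[\textup{(ii)}] If $g\in\GG_{\rm H}$ and $n\ge C$, then $\dim V\le\binom{T}{\le l-1}(nT+1)^d$ and $|v_A-\bar v_A|\le4^{|A|}(Cn^{-s})^l$.
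\end{enumerate}
\end{lemma}

The lower bounds use the reverse fact that a smooth class contains every grouped model of small enough amplitude.

\begin{lemma}[Embedding of groups]
\label{lem:embed}
Set $\delta(k)=1/4$ for $\GG_K$ with $k\le K$, $\delta(k)=\exp(-Ck^{1/d})$ for $\GG_{\rm an}$, and $\delta(k)=ck^{-s/d}$ for $\GG_{\rm H}$. For suitable constants $\delta(k)\le1/4$, and any $k$ vectors in $[-\delta(k),\delta(k)]^T$ are values of $G$ for some $g$ in the class.
\end{lemma}

\section{Identification}
\label{sec:id}

In this section $\theta$ is nonparametric. Its level can be absorbed by $g$, so we measure differences by the oscillation, $\osc(D)=\sup D-\inf D$.

\begin{assumption}[Continuous regressors]
\label{ass:support}
The support of $X$ is $\mathcal X^T$, where $\mathcal X\subset\R^{d_x}$ is compact, connected and not a single point. The function $\theta$ is continuous on $\mathcal X$.
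\end{assumption}

Two structures are \emph{observationally equivalent} if they give the same distribution of $(Y,X)$. Fix a distribution of $X$ as in Assumption~\ref{ass:support}. Let $w_T(\GG)$ be the supremum of $\osc(\theta-\tilde\theta)$ over observationally equivalent pairs of structures with $g,\tilde g\in\GG$. This is the worst-case width of the identified set.

\begin{theorem}[Identification in short panels]
\label{thm:id}
Under Assumptions~\ref{ass:model} and~\ref{ass:support}, the following hold in each of the models \textup{(R)}, \textup{(E)} and \textup{(L)}.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Groups.)} If $K^2<2^T$, then $w_T(\GG_K)=0$. If $K\ge2^{\lceil T/2\rceil}$, then $w_T(\GG_K)\ge1/4$.
\item[\textup{(ii)}] \textup{(Analytic heterogeneity.)} For $T\ge C$,
\[
\exp\bigl(-C2^{T/(2d)}\bigr)\le w_T(\GG_{\rm an})\le\exp\bigl(-c2^{T/(2d)}/T\bigr).
\]
\item[\textup{(iii)}] \textup{(H\"older heterogeneity.)} For every $s>0$ and $T\ge C$,
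\[
e^{-CT}\le w_T(\GG_{\rm H})\le e^{-cT}.
\]
\end{enumerate}
\end{theorem}

When $K$ is a power of two, part (i) says that $2\log_2K+1$ periods are necessary and sufficient. Twenty-one periods thus suffice for $1024$ groups, whose profiles may be arbitrarily close and may coincide in most periods.

The reason is as follows. Two equivalent structures with $\osc(\theta-\tilde\theta)>0$ yield a cube of vectors $w$ for which $\e(w)v(w)=\tilde v(w)$, with $v(w)$ and $\tilde v(w)$ in fixed spaces $V$ and $\tilde V$ of dimension at most $K$. Hence
\begin{equation}
\e(u)\,v(\xi+u)=\e(-\xi)\,\tilde v(\xi+u)\in\e(-\xi)\tilde V,
\label{eq:shift}
\end{equation}
and the space on the right does not depend on $u$. Using $K$ suitable points $\xi$, we can place $\e(u)v_0$ in one space of dimension $K^2$ for all small $u$, where $v_0$ is invertible. These elements span $\A$, so $2^T\le K^2$. The argument is a linear analogue of the covering arguments of additive combinatorics \citep[Chapter 2]{TV2006}. Parts (ii) and (iii) need a stable version of it.

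\begin{proposition}[Stability]
\label{prop:stable}
Take two observationally equivalent structures as in Theorem~\ref{thm:id}. Suppose that $\CC_g$ and $\CC_{\tilde g}$ lie within $\|\cdot\|_1$-distance $\eta$ of subspaces $V$ and $\tilde V$ of dimension at most $k$, where $k\ge1$ and $8k^2<2^T$. Then $\osc(\theta-\tilde\theta)\le CT^2\eta^{1/T}$.
\end{proposition}

\begin{remark}[Role of the martingale condition]
\label{rem:mean}
Strict exogeneity alone does not give these results. Suppose the first regressor satisfies $|X_{t,1}|\le1$, and let $\delta=\delta(2T+1)$. Give a unit the profile $\mathrm{sign}(X_{t,1})\,\delta1_{\{t\}}$ with probability $|X_{t,1}|/T$, for each $t$, and the zero profile otherwise. Then $\E[g_t(\alpha)\mid X]=\delta X_{t,1}/T$. If \eqref{eq:reg} only imposes $\E[\varepsilon_t\mid X,\alpha]=0$, a zero slope with these effects is equivalent to the slope $\delta/T$ with no effects. So $2T+1$ groups already destroy identification, and the ambiguity is at least of order $T^{-1-s/d}$ for $\GG_{\rm H}$ and $\exp(-CT^{1/d})$ for $\GG_{\rm an}$.
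\end{remark}

\section{Estimation}
\label{sec:est}

From here on $\theta(x)=\theta^\top x$, with $\theta$ in the closed unit ball $\Theta$ of $\R^{d_x}$, and $\|\cdot\|$ is the Euclidean norm. Assumption~\ref{ass:support} is replaced by the following condition, which allows discrete regressors.

\begin{assumption}[Moments and non-collinearity]
\label{ass:est}
There are $L\ge1$ and $\kappa>0$ such that $\E|Y_t|^r\le(Lr)^r$ for all $t$ and all integers $r\ge1$, and:
\begin{enumerate}
\item[\textup{(i)}] in model \textup{(R)}, $X_t\in[-1,1]^{d_x}$ and $\mathrm{Var}(X_t\mid X_{t'},\,t'\ne t)\succeq\kappa I$ almost surely, for every $t$;
\item[\textup{(ii)}] in models \textup{(E)} and \textup{(L)}, $X_t\in\{0,1\}$ and $\Pr(X=x)\ge\kappa^T$ for all $x\in\{0,1\}^T$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) concern only the marginal distribution of the regressors.

\subsection{The estimator}

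Choose an integer $b\ge0$ with $j:=2b+1\le T$. Let $R_b$ be the largest integer such that
\begin{equation}
2R_b\binom{T}{\le b}<\binom{T}{2b+1}.
\label{eq:Rb}
\end{equation}
We form a matrix $\hat M(\vartheta)$ with one row for each $A\subseteq[T]$ with $|A|\le j$. In model (R) it has one column for each monomial $H$ of degree at most $3b+1$ in the entries of $X$, and
\[
\hat M(\vartheta)_{A,H}=\frac1N\sum_{i=1}^NH(X_i)\prod_{t\in A}(Y_{i,t}-\vartheta^\top X_{i,t}).
\]
In models (E) and (L) it has one column for each $x\in\{0,1\}^T$, and
\[
\hat M(\vartheta)_{A,x}=\frac1N\sum_{i=1}^N1\{X_i=x\}\,Z_{i,A}\exp\Bigl(-\vartheta\sum_{t\in A}x_t\Bigr),
\]
where $Z_{i,A}=Y_i^A$ in (E) and $Z_{i,A}=1\{Y_i=1_A\}$ in (L). With $\sigma_r$ the $r$-th largest singular value, the estimator is any measurable choice of
\begin{equation}
\hat\theta_b\in\arg\min_{\vartheta\in\Theta}\ \sigma_{R_b+1}\bigl(\hat M(\vartheta)\bigr).
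\label{eq:estimator}
\end{equation}
The search has dimension $d_x$, and $b$ is the only tuning parameter. Neither $g$ nor any fixed effect is estimated.

Let $\eta_b(g)$ be the smallest $\eta$ for which the vectors $(\e(G(\alpha))_A)_{|A|\le j}$, as $\alpha$ varies, all lie within Euclidean distance $\eta$ of one subspace of dimension at most $R_b$. It is zero if there are at most $R_b$ groups.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let Assumptions~\ref{ass:model} and~\ref{ass:est} hold, with $g$ in one of the three classes. For all $N$, $T$ and $b$ with $2b+1\le T$,
\[
\E\|\hat\theta_b-\theta\|\le\Lambda\,\bigl\{N^{-1/2}+\eta_b(g)\bigr\}^{1/(2b+1)},
\]
where $\Lambda=CT^5$ in model \textup{(R)} and $\Lambda=TC^{T/(2b+1)}$ in models \textup{(E)} and \textup{(L)}.
\end{theorem}

For fixed $b$ the rank $R_b$ is of order $T^{b+1}$. For $b=\lfloor T/10\rfloor$ and large $T$ it exceeds $2^{T/4}$, by Stirling's formula. Hence \eqref{eq:estimator} is uniformly consistent at fixed $T$ with exponentially many groups, even when the regressor is binary.

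\subsection{A differencing identity}

One identity drives both Theorem~\ref{thm:upper} and the matching lower bound. For $D\in\R^T$ define
\[
P_b(D)=\sum_{|B|\le b}\varpi_{|B|}\,a(D)^Bz^B\in\A,\qquad\varpi_l=\binom bl\Big/\binom{2b}{l}\le1.
\]
The weights are those of the diagonal Pad\'e approximant to the exponential function.

\begin{lemma}[Pad\'e differencing]
\label{lem:pade}
In all three models, with $j=2b+1$,
\[
P_b(-D)\,\e(D)-P_b(D)=\sum_{|A|\ge j}r_{|A|}\,a(D)^Az^A,
\]
where $r_j=(-1)^b\binom{2b}{b}^{-1}$ and $|r_k|\le k!/(k-j)!$ for $k\ge j$.
\end{lemma}

To see its use, take model (R) with $b=1$. Let $u=G(\alpha)$ be the mean of the true residuals, and $\tilde u=u+D$ the mean of the residuals at a false slope. Multiplying the identity by $\e(u)$ gives, for any set $A$ of three periods,
\[
\tilde u^A-u^A-\frac12\sum_{t\in A}D_t\bigl(\tilde u^{A\setminus\{t\}}+u^{A\setminus\{t\}}\bigr)=-\frac12D^A.
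\]
The fixed effects have cancelled on the right. If both slopes fit a model with $K$ groups, the conditional mean of the left side, as a vector indexed by $A$, stays in a space of dimension $2K(T+1)$. The right side spans $\binom T3$ dimensions as the regressors vary. This explains \eqref{eq:Rb}. The count resembles the method of shifted partial derivatives in algebraic complexity \citep{Kayal2012}.

Read in the other direction, the identity says that two structures with $v=P_b(D)$ and $v=P_b(-D)$ can hide a slope difference up to order $2b$. Realising them takes
\[
K_b=\sum_{l\le b}2^l\binom Tl
\]
groups, which is of order $T^b$.

\subsection{Main result}

Fix a distribution of $X$ satisfying Assumption~\ref{ass:est}. Define the minimax risk
\[
\mathcal R_{N,T}(\GG)=\inf_{\hat\theta}\,\sup\E\|\hat\theta-\theta\|,
\]
where the infimum is over all estimators, and the supremum is over structures with $g\in\GG$ that satisfy Assumptions~\ref{ass:model} and~\ref{ass:est}.

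\begin{proposition}[Lower bound]
\label{prop:lower}
In all three models and classes, and for every $b\ge0$ \textup{(}with $K_b\le K$ in the case of $\GG_K$\textup{)},
\[
\mathcal R_{N,T}(\GG)\ge\frac1{128\,T}\min\bigl\{\delta(K_b),\,N^{-1/(4b+2)}\bigr\}.
\]
\end{proposition}

\begin{theorem}[Minimax rates in short panels]
\label{thm:minimax}
Let Assumptions~\ref{ass:model} and~\ref{ass:est} hold. Each upper bound below is attained by $\hat\theta_b$ with the stated $b$.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Groups.)} Fix $T$ and suppose $K_b\le K\le R_b$. In all three models, with constants that may depend on $T$,
\[
cN^{-1/(4b+2)}\le\mathcal R_{N,T}(\GG_K)\le CN^{-1/(4b+2)}.
\]
\item[\textup{(ii)}] \textup{(Analytic heterogeneity.)} Let $T=\lfloor(\log N)^\tau\rfloor$, where $\tau>0$ and $d/\tau$ is not an integer, and put $b=\lfloor d/\tau\rfloor$. In model \textup{(R)}, for all large $N$,
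\[
cT^{-1}N^{-1/(4b+2)}\le\mathcal R_{N,T}(\GG_{\rm an})\le CT^5N^{-1/(4b+2)}.
\]
In models \textup{(E)} and \textup{(L)}, if also $\tau<1$, then $\mathcal R_{N,T}(\GG_{\rm an})=N^{-1/(4b+2)+o(1)}$.
\item[\textup{(iii)}] \textup{(H\"older heterogeneity.)} Let $T\ge\log N$ and $\log T=o(\log N)$, and put $b=\lfloor\sqrt{\log N/\log T}\rfloor$. In model \textup{(R)}, for every $s>0$ and all large $N$,
\[
\exp\bigl(-C\sqrt{\log N\log T}\bigr)\le\mathcal R_{N,T}(\GG_{\rm H})\le\exp\bigl(-c\sqrt{\log N\log T}\bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) covers $K=\lfloor T^\nu\rfloor$ for every non-integer $\nu>0$ and all large $T$, with $b=\lfloor\nu\rfloor$. For example, with $T=50$ the rate is $N^{-1/2}$ for $K\le24$ and $N^{-1/6}$ for $101\le K\le192$.

Part (ii) places the threshold for root-$N$ estimation in \eqref{eq:reg}, up to logarithms, at $(\log N)^d$ periods. Below it the exponent drops from $1/2$ to $1/6$, and it drops again at each of $(\log N)^{d/2},(\log N)^{d/3},\dots$. Throughout this range the approximation bound $\exp(-cT^{1/d})$ of a low-rank sieve is larger than every negative power of $N$.

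Exponents of the same form arise for the mixing distribution of a univariate mixture with $b+1$ components, where they also come from matching moments \citep{HK2018,WY2020}. Here the role of the number of components is played by its logarithm to base $T$.

\begin{remark}[Scope of the lower bounds]
\label{rem:scope}
The classes impose no smoothness in $\gamma$, so the upper bounds apply in particular to jointly smooth $g$. The lower bounds in Theorems~\ref{thm:id} and~\ref{thm:minimax} also hold for jointly smooth $g$ when the $\gamma_t$ are unknown points of a cube of dimension at least $d$. They use Lemma~\ref{lem:embed} only with $k\ge T$ or with $g=0$, and its proof can then be applied on a grid in $(\alpha,\gamma)$. However, the least favourable structures have two-valued outcomes and discretely distributed $\alpha$. They do not rule out better rates when the errors are independent of the fixed effects, or when $\alpha$ has a density bounded away from zero as in \citet{FK2026a}.
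\end{remark}

\section{Conclusion}

With martingale difference errors, the amount of heterogeneity that a panel can control for grows exponentially in its length, and the common parameter can be learned without proxies for the fixed effects. The cost appears in the rate: each further factor of $T$ in the complexity of the heterogeneity moves the exponent one step down the sequence $1/2,1/6,1/10,\dots$. We leave open the exact identification threshold for odd $T$, the rates at the transitions between steps, the constants in the H\"older exponents, and links such as the probit for which Lemma~\ref{lem:moments} is not available.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\protect\ref{sec:model}}

\begin{proof}[Proof of Lemma~\protect\ref{lem:moments}]
Let $\mu=\theta(X)+G(\alpha)$, so that $\e(\mu)=\e(\theta(X))\e(G(\alpha))$. Put $U_t=Y_t$ in (R) and $U_t=Y_t-1$ in (E). Conditioning successively, from the last period in $A$ to the first, gives $\E[U^A\mid X,\alpha]=a(\mu)^A$. So we may take
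\[
m(x)=\sum_A\E[U^A\mid X=x]z^A,\qquad v(x)=\E[\e(G(\alpha))\mid X=x].
\]
In (L) we have $\Pr(Y=y\mid X,\alpha)=\Pr(Y=0\mid X,\alpha)\exp(\mu^\top y)$, and $\exp(\mu^\top y)$ is the value of $\e(\mu)$ at $y$. So we let $m(x)$ be the function $y\mapsto\Pr(Y=y\mid X=x)/\Pr(Y=0\mid X=x)$, and $v(x)=\E[\e(G(\alpha))\mid X=x,Y=0]$.

Now let $v\in\CC_g$. In (R), $v_\emptyset=1$ and $|v_A|\le1$, so $v^{-1}=\sum_{l\le T}(1-v)^l$. Its coefficient on $z^A$ is a sum of terms bounded by one, indexed by the ordered partitions of $A$. There are at most $T^{|A|}$ of these, so $\|v^{-1}\|_1\le(1+T)^T$. In (E) and (L), $v(1_A)\ge e^{-|A|}$. The coefficient of $v^{-1}$ on $z^A$ is $\sum_{B\subseteq A}(-1)^{|A\setminus B|}/v(1_B)$, so $\|v^{-1}\|_1\le(3e)^T$.
\end{proof}

\begin{proof}[Proof of Lemma~\protect\ref{lem:approx}]
By convexity it suffices to treat $v=\e(G(\alpha))$.

(i) The coefficient $a(G(\alpha))^A$ is holomorphic and bounded by $2^{|A|}$ on the product of ellipses. By Cauchy's estimate, its tensor Chebyshev coefficient of order $(k_1,\dots,k_d)$ is at most $2^{d+|A|}\rho^{-k_1-\dots-k_d}$ in absolute value. Keeping the orders with all $k_l<n$ gives the stated error. The truncated expansion of $\e(G(\alpha))$ has $n^d$ coefficients in $\A$, and we let $V$ be their span.

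(ii) The functions $a(g_t)$ have bounded H\"older norm. By Jackson's theorem on the cube \citep[Chapter 5]{Timan1963}, $a(g_t)=p_t+q_t$, where $p_t$ is a polynomial of degree at most $n$ in each variable and $|q_t|\le Cn^{-s}\le1$. In particular $|p_t|\le3$. Expand
\[
\e(G(\alpha))=\sum_{B\subseteq[T]}q(\alpha)^B\,\Bigl[z^B\prod_{t\notin B}\{1+p_t(\alpha)z_t\}\Bigr].
\]
Each bracket is a polynomial in $\alpha$ of degree at most $nT$ in each variable, so its values span at most $(nT+1)^d$ dimensions. Let $V$ be the span of the brackets with $|B|<l$, and let $\bar v$ be the corresponding part of the sum. The remaining terms contribute at most $(Cn^{-s})^l\sum_{B\subseteq A}3^{|A\setminus B|}=4^{|A|}(Cn^{-s})^l$ to the coefficient on $z^A$.
\end{proof}

\begin{proof}[Proof of Lemma~\protect\ref{lem:embed}]
The case $\GG_K$ is immediate. Otherwise let $n=\lceil k^{1/d}\rceil$ and $\delta=\delta(k)$. Assign the $k$ vectors to distinct points of a grid with $n^d$ points, and assign zero to the other points.

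For $\GG_{\rm an}$ use the tensor grid of Chebyshev nodes and interpolate by polynomials of degree below $n$ in each variable. By discrete orthogonality the Chebyshev coefficients are at most $2^d\delta$. Each interpolant is therefore bounded by $(2n\rho^n)^d\delta$ on the product of ellipses.

For $\GG_{\rm H}$ use an equally spaced grid and disjoint smooth bumps of width proportional to $1/n$. The H\"older norm is at most $Cn^s\delta$. In both cases the bound is at most one for suitable constants in $\delta(k)$.
\end{proof}

\section{Proofs for Section~\protect\ref{sec:id}}

Take two observationally equivalent structures, and put $D=\theta-\tilde\theta$ and $\Delta=\osc(D)$. By Lemma~\ref{lem:moments}, the sets $\e(D(x))\CC_g$ and $\CC_{\tilde g}$ intersect for almost every $x$. The set of such $x$ is closed, because $D$ is continuous and both convex sets are compact. It therefore equals $\mathcal X^T$. Since $\mathcal X$ is compact and connected, $I=D(\mathcal X)$ is a closed interval of length $\Delta$. Hence for every $w\in I^T$ we can choose
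\begin{equation}
v(w)\in\CC_g\quad\text{with}\quad\tilde v(w):=\e(w)v(w)\in\CC_{\tilde g}.
\label{eq:selection}
\end{equation}
Then \eqref{eq:shift} holds whenever $\xi+u\in I^T$. Comparing the coefficients on $z_1$ in (R), or the values at $1_{\{1\}}$ in (E) and (L), shows that $I\subseteq[-2,2]$.

We also use the expansion
\begin{equation}
z^B=a(h)^{-|B|}\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\e(h1_A),\qquad h>0.
\label{eq:basis}
\end{equation}
It shows that the elements $\e(h1_A)$ form a basis of $\A$. Since $a(h)\ge h$, it also gives, for $0<h\le2$ and all real $\lambda_A$,
\begin{equation}
\sum_A|\lambda_A|\le(2/h)^T\Bigl\|\sum_A\lambda_A\,\e(h1_A)\Bigr\|_1.
\label{eq:conditioning}
\end{equation}

\begin{proof}[Proof of Proposition~\protect\ref{prop:stable}]
Assume $\Delta>0$. Write $I=[w_*,w_*+\Delta]$ and $h=\Delta/(2T)\le2$, and define the grids
\[
W=\{w_*+hn:0\le n<2T\}^T,\qquad W_0=\{w_*+hn:1\le n<2T\}^T,
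\]
with $n$ an integer. For every $A$ we have $W_0\subseteq W+h1_A\subseteq I^T$. Also $|W_0|/|W|=(1-1/(2T))^T\ge1/2$. For each $w\in I^T$ fix $\bar v(w)\in V$ within distance $\eta$ of $v(w)$.

\emph{Step 1: choice of base points.} Draw $\xi_1,\dots,\xi_{4k}$ uniformly from $W$ and $w_0$ uniformly from $W_0$, all independently. Call $A$ \emph{good} if
\[
\bar v(w_0)=\sum_{l=1}^{4k}c_l\,\bar v(\xi_l+h1_A)\quad\text{for some coefficients with }\sum_l|c_l|\le k.
\]
Among any $4k+1$ vectors in $V$, choose a basis of their span with maximal volume. By Cramer's rule the other vectors are combinations of this basis with coefficients in $[-1,1]$. So at most $k$ of the vectors fail to be a combination of the others with absolute coefficients summing to at most $k$.

If $w_0$ were uniform on $W+h1_A$, the points $w_0,\xi_1+h1_A,\dots,\xi_{4k}+h1_A$ would be exchangeable, and $A$ would fail to be good with probability at most $k/(4k+1)$. Restricting $w_0$ to $W_0$ at most doubles this probability, which thus stays below $1/2$. We can therefore fix points for which more than $2^{T-1}$ sets are good.

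\emph{Step 2: a common subspace.} Let $\mathcal W=\sum_l\e(-\xi_l)\tilde V$, which has dimension at most $4k^2<2^{T-1}$. For a good $A$, the element $v(w_0)$ is within $(k+1)\eta$ of $\sum_lc_lv(\xi_l+h1_A)$. Multiply by $\e(h1_A)$ and apply \eqref{eq:shift}. Since $\e(h1_A)$ and $\e(-\xi_l)$ have norm at most $e^{2T}$, the element $\e(h1_A)v(w_0)$ is within $(2k+1)e^{2T}\eta$ of $\mathcal W$. By Lemma~\ref{lem:moments} and $k\le2^T$, it follows that $\e(h1_A)$ is within $(CT)^T\eta$ of the subspace $v(w_0)^{-1}\mathcal W$.

\emph{Step 3: dimension count.} There are more good sets than dimensions in this subspace, so the approximating elements are linearly dependent. Hence there are $\lambda_A$ with $\sum_A|\lambda_A|=1$ and $\|\sum_A\lambda_A\e(h1_A)\|_1\le(CT)^T\eta$. By \eqref{eq:conditioning}, $h\le CT\eta^{1/T}$. The claim follows from $\Delta=2Th$.
\end{proof}

\begin{proof}[Proof of Theorem~\protect\ref{thm:id}]
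\emph{Upper bound in (i).} Suppose $\Delta>0$. The sets $\CC_g$ and $\CC_{\tilde g}$ are polytopes, so \eqref{eq:selection} is a semialgebraic condition on $(a(w),v)$. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on a box is continuous on some nonempty open subset \citep[Chapters 3 and 6]{vdD1998}. We may therefore take $v(\cdot)$ continuous on a nonempty open set $O\subseteq I^T$.

Let $V$ be the span of $v(O)$ and $\tilde V$ the span of $\CC_{\tilde g}$. Both have dimension at most $K$. Choose $\xi_1,\dots,\xi_k\in O$ such that the $v(\xi_l)$ are a basis of $V$. By continuity the $v(\xi_l+u)$ are also a basis of $V$ for all small $u$. Then \eqref{eq:shift} gives
\[
\e(u)V\subseteq\sum_{l=1}^k\e(-\xi_l)\tilde V\qquad\text{for all small }u.
\]
The elements $\e(h1_A)v(\xi_1)$ span $\A$, by \eqref{eq:basis} and the invertibility of $v(\xi_1)$. Taking $h$ small yields $2^T\le K^2$.

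\emph{Upper bound in (ii).} Apply Lemma~\ref{lem:approx}(i) with $n=\lfloor(2^T/9)^{1/(2d)}\rfloor$. The conditions of Proposition~\ref{prop:stable} hold with $k=n^d$ and $\eta=C3^T\rho^{-n}$. Thus $\Delta\le CT^2\rho^{-n/T}$, which gives the claim for large $T$.

\emph{Upper bound in (iii).} Apply Lemma~\ref{lem:approx}(ii) with $l=\lceil T/20\rceil$ and $n=\lfloor2^{T/(6d)}\rfloor$. The entropy bound for binomial sums gives $\binom{T}{\le l-1}\le2^{0.29T}$. The dimension $k$ is then at most $2^{0.46T}(2T)^d$, so $8k^2<2^T$ for large $T$. With $\eta=5^T(Cn^{-s})^l$, Proposition~\ref{prop:stable} gives $\Delta\le CT^2n^{-s/20}\le e^{-cT}$ for large $T$.

\emph{Lower bounds.} Let $\delta=\delta(2^{\lceil T/2\rceil})$, let $S$ be the set of the first $\lceil T/2\rceil$ periods, and let $\psi$ be an affine function with $\psi(\mathcal X)=[0,1]$. In both structures below the outcomes are independent given $(X,\alpha)$. They take values in $\{-1,1\}$, $\{0,2\}$ and $\{0,1\}$ in models (R), (E) and (L), respectively. This is possible because all indices lie in $[-1/2,1/2]$.

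In the first structure $\theta=0$. The profile is $\delta\varsigma_t$ for $t\in S$ and zero elsewhere. The signs $\varsigma_t$ are independent given $X$, with probabilities chosen so that $\E[F(\delta\varsigma_t)\mid X]=F(\delta\psi(X_t))$.

In the second structure $\tilde\theta=\delta\psi$. The profile is $\delta\varsigma_t$ for $t\notin S$ and zero elsewhere, with conditionally independent signs such that $\E[F(\delta\psi(X_t)+\delta\varsigma_t)\mid X]=F(0)$.

These probabilities exist because $F$ is increasing and $0\le\psi\le1$. Each structure has at most $2^{\lceil T/2\rceil}$ profiles, so it belongs to the class by Lemma~\ref{lem:embed}. Under both, the outcomes are two-valued and independent given $X$, with mean $F(\delta\psi(X_t))$ for $t\in S$ and $F(0)$ otherwise. The structures are thus observationally equivalent, and $w_T\ge\delta$.
\end{proof}

\section{Proofs for Section~\protect\ref{sec:est}}

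\begin{proof}[Proof of Lemma~\protect\ref{lem:pade}]
Set $\varpi_l=0$ for $l>b$. Under either multiplication rule,
\[
a(-D_t)z_t\{1+a(D_t)z_t\}=-a(D_t)z_t.
\]
Therefore
\[
P_b(-D)\e(D)=\sum_B(-1)^{|B|}\varpi_{|B|}\,a(D)^Bz^B\prod_{t\notin B}\{1+a(D_t)z_t\}.
\]
The coefficient of $P_b(-D)\e(D)-P_b(D)$ on $z^A$ is thus $r_{|A|}a(D)^A$, where $r_k=\sum_l(-1)^l\binom kl\varpi_l-\varpi_k$. Let $p(u)=\sum_l\varpi_lu^l/l!$. Then
\[
\sum_{k\ge0}r_k\frac{u^k}{k!}=p(-u)e^u-p(u)=\frac{(-1)^bu^{2b+1}}{(2b)!}\int_0^1e^{uy}y^b(1-y)^b\,dy.
\]
The second equality is Hermite's classical remainder formula, obtained by repeated integration by parts \citep[see][]{BGM1996}. Comparing coefficients gives $r_k=0$ for $k<j$ and $|r_k|/k!\le1/(k-j)!$ for $k\ge j$. At $u=0$ the integral equals $(b!)^2/(2b+1)!$, which gives $r_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\protect\ref{thm:upper}]
Let $M(\vartheta)=\E\hat M(\vartheta)$, and let $\zeta$ be the supremum over $\Theta$ of the Frobenius norm of $\hat M(\vartheta)-M(\vartheta)$. Write $\eta=\eta_b(g)$, let $V$ be a subspace attaining it, and put $\Delta=\|\hat\theta_b-\theta\|$. By Weyl's inequality and \eqref{eq:estimator},
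\begin{equation}
\sigma_{R_b+1}(M(\hat\theta_b))\le\sigma_{R_b+1}(M(\theta))+2\zeta.
\label{eq:weyl}
\end{equation}
In the deterministic steps below the sample is held fixed and $X$ is an independent draw. We set $D_t=(\theta-\hat\theta_b)^\top X_t$ and $\tilde v(X)=\e(D)v(X)$, with $v(X)$ from Lemma~\ref{lem:moments}. Only coefficients with $|A|\le j$ play a role, and distances to subspaces refer to these coefficients.

\emph{Step 1: an annihilating functional.} Let $\tilde V$ be any subspace of dimension at most $R_b$. Consider functionals $\phi(u)=\sum_{|A|=j}\phi_Au_A$. The requirement
\begin{equation}
\phi(z^Bu)=0\qquad\text{for all }u\in V+\tilde V\text{ and }|B|\le b
\label{eq:annihilate}
\end{equation}
consists of at most $2R_b\binom T{\le b}$ linear equations. By \eqref{eq:Rb} it has a solution with $\max_A|\phi_A|=1$. Let the maximum be attained at $A^*$. Multiplying Lemma~\ref{lem:pade} by $v=v(X)$ and applying $\phi$ gives
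\begin{multline}
\sum_{|B|\le b}\varpi_{|B|}\bigl\{a(-D)^B\phi(z^B\tilde v)-a(D)^B\phi(z^Bv)\bigr\}\\
=r_j\sum_{|A|=j}a(D)^A\phi(z^Av),
\label{eq:key}
\end{multline}
where $|r_j|\ge2^{-j}$. For $|A|=j$, the factor $\phi(z^Av)$ equals $\phi_A$ in model (R), and $\phi_Av(1_A)$ in models (E) and (L).

\emph{Step 2: sampling error in model \textup{(R)}.} The matrix has at most $(T+1)^j$ rows and $J\le(d_xT+1)^{3b+1}$ columns. On expanding the product, each entry becomes a sum of at most $(d_x+1)^j$ sample means that do not involve $\vartheta$, with coefficients bounded by one. By H\"older's inequality each sample mean has standard deviation at most $(2Lj)^jN^{-1/2}$. As $j\le T$, we obtain $\E\zeta\le(CT)^{3j}N^{-1/2}$.

Column $H$ of $M(\theta)$ is $\E[v(X)H(X)]$, which is within $\eta$ of $V$ because $|H|\le1$. Hence $\sigma_{R_b+1}(M(\theta))\le\sqrt J\eta$. Column $H$ of $M(\hat\theta_b)$ is $\E[\tilde v(X)H(X)]$. By \eqref{eq:weyl} it is within $\epsilon:=\sqrt J\eta+2\zeta$ of the span $\tilde V$ of the leading $R_b$ left singular vectors of $M(\hat\theta_b)$. We use this $\tilde V$ in Step 1. Note that $\E\epsilon\le(CT)^{3j}(N^{-1/2}+\eta)$.

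\emph{Step 3: conclusion in model \textup{(R)}.} Assume $\Delta>0$ and define $f(X)=\sum_{|A|=j}\phi_A(D/\Delta)^A$. The right side of \eqref{eq:key} is $r_j\Delta^jf(X)$. Multiply \eqref{eq:key} by $f(X)$ and take expectations over $X$.

For $|B|\le b$, the product $D^Bf(X)$ is a polynomial in $X$ of degree at most $3b+1$, whose absolute coefficients sum to at most $(CT)^j$. For each monomial $H$ of such degree, \eqref{eq:annihilate} and Step 2 give
\[
\bigl|\E[H(X)\phi(z^Bv)]\bigr|+\bigl|\E[H(X)\phi(z^B\tilde v)]\bigr|\le2(T+1)^{j/2}\epsilon,
\]
since $|\phi(z^Bu)|\le\sum_{|A|\le j}|u_A|$. There are at most $(T+1)^b$ sets $B$, so
\begin{equation}
2^{-j}\Delta^j\,\E f(X)^2\le(CT)^{2j}\epsilon.
\label{eq:almost}
\end{equation}

For any $t$ we can write $f=f_0+(D_t/\Delta)f_1$, where $f_0$ and $f_1$ do not involve $X_t$. Conditioning on the other periods, Assumption~\ref{ass:est}(i) gives $\E f^2\ge\kappa\E f_1^2$. Repeating this for each $t\in A^*$ yields $\E f^2\ge\kappa^j\phi_{A^*}^2=\kappa^j$. By \eqref{eq:almost}, $\Delta\le CT^2\epsilon^{1/j}$. Jensen's inequality and the bound on $\E\epsilon$ now give the claim.

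\emph{Step 4: models \textup{(E)} and \textup{(L)}.} The matrix has at most $4^T$ entries. Each is a sample mean that does not involve $\vartheta$, multiplied by a factor of at most $e^j$. Hence $\E\zeta\le C^Tj^jN^{-1/2}$.

Column $x$ of $M(\theta)$ lists the values of $\omega(x)v(x)$ at the points $1_A$ with $|A|\le j$. Here $\omega(x)=\Pr(X=x)$ in (E) and $\omega(x)=\Pr(X=x,Y=0)$ in (L), so that $(\kappa/9)^T\le\omega(x)\le1$. The same holds for $M(\hat\theta_b)$ with $\tilde v(x)$ in place of $v(x)$. These values and the coefficients with $|A|\le j$ determine each other through linear maps of norm at most $C^T$. As in Step 2, there is therefore a subspace $\tilde V$ of dimension at most $R_b$ such that, for every $x$, the elements $v(x)$ and $\tilde v(x)$ are within $C^T(\eta+\zeta)$ of $V$ and $\tilde V$, respectively.

Use this $\tilde V$ in Step 1 and evaluate \eqref{eq:key} at $X=1_{A^*}$. By \eqref{eq:annihilate} the left side is at most $C^T(\eta+\zeta)$ in absolute value. On the right only the term $A=A^*$ is nonzero. We have $v(1_{A^*})\ge e^{-j}$, and $|a(u)|\ge|u|/3$ for $|u|\le2$. Thus $(\Delta/(6e))^j\le C^T(\eta+\zeta)$, and Jensen's inequality completes the proof.
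\end{proof}

\begin{proof}[Proof of Proposition~\protect\ref{prop:lower}]
Let $j=2b+1$, $\delta=\delta(K_b)$ and
\[
\Delta=\frac1{32T}\min\{\delta,N^{-1/(2j)}\}.
\]
We compare $\theta=0$ with $\tilde\theta=(\Delta,0,\dots,0)^\top$. Put $D_t=\Delta X_{t,1}$, so that $|a(\pm D_t)|\le2\Delta$.

\emph{Step 1: the heterogeneity.} Index the groups by the $K_b$ vectors $\varsigma\in\{-1,0,1\}^T$ with at most $b$ nonzero entries, and define their profiles by $a(g_t)=\delta\varsigma_t/2$. Then $|g_t|\le\delta$, so the profiles are available in the class by Lemma~\ref{lem:embed}.

Consider any $u=1+\sum_{1\le|B|\le b}u_Bz^B$ with $|u_B|\le(2\Delta)^{|B|}$. With probability $|u_B|(2/\delta)^{|B|}$, draw $\varsigma$ uniformly among the sign vectors with support $B$ and $\varsigma^B=\mathrm{sign}(u_B)$. These probabilities sum to at most $(1+4\Delta/\delta)^T-1<1$. With the remaining probability take $\varsigma=0$. Given the support $B$, every nonempty proper subproduct of the signs has mean zero. The mean of $\e(G)$ is therefore $u$.

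Apply this for each $x$, with $u=P_b(D)$ in the first structure and $u=P_b(-D)$ in the second. In models (R) and (E) we use the resulting weights as the distribution of the group given $X=x$. In model (L) we divide them by $\Pr(Y=0\mid X=x,\varsigma)$ and renormalise, so that the original weights are the distribution given $X=x$ and $Y=0$. Let the outcomes be two-valued and independent given $(X,\varsigma)$, as in the proof of Theorem~\ref{thm:id}. The moment condition of Assumption~\ref{ass:est} holds. The functions of Lemma~\ref{lem:moments} are then
\[
m=P_b(D),\qquad\tilde m=\e(D)P_b(-D).
\]

\emph{Step 2: the two distributions.} Since $2T\Delta\le1/16$, Lemma~\ref{lem:pade} gives
\[
\|\tilde m-m\|_1\le\sum_{k\ge j}\frac{(2T\Delta)^k}{(k-j)!}\le2(2T\Delta)^j\le\frac1{8\sqrt N}.
\]
Also $\|m-1\|_1\le e^{1/16}-1$, so both $m$ and $\tilde m$ are within $1/4$ of $1$.

Consider the density of $Y$ given $X$ relative to the uniform distribution on the $2^T$ possible outcomes. In the first structure it is $\sum_Am_Ay^A$ in (R), it is $\sum_Am_A(y-1)^A$ in (E), and it is $m(y)$ divided by its average over $y$ in (L). In the second structure $\tilde m$ replaces $m$. In every case the densities are at least $1/2$ and differ by at most $4\|\tilde m-m\|_1$. The chi-squared divergence for one unit is thus at most $32\|\tilde m-m\|_1^2\le1/(2N)$ for each $x$.

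It follows that the Kullback--Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Le Cam's two-point bound \citep[Chapter 2]{Tsybakov2009} then shows that every estimator has risk at least $\Delta/4$ under one of the two structures.
\end{proof}

\begin{proof}[Proof of Theorem~\protect\ref{thm:minimax}]
(i) Since $K\le R_b$ we have $\eta_b(g)=0$. Apply Theorem~\ref{thm:upper}, and Proposition~\ref{prop:lower} with $\delta(K_b)=1/4$.

(ii) Here $b$ is fixed and $\tau b<d<\tau(b+1)$. Since $R_b$ is of order $T^{b+1}$, the integer $n=\lfloor R_b^{1/d}\rfloor$ satisfies $n/\log N\to\infty$. Lemma~\ref{lem:approx}(i) gives
\[
\eta_b(g)\le C2^j(T+1)^{j/2}\rho^{-n}\le N^{-1/2}
\]
for large $N$, uniformly over the class. Theorem~\ref{thm:upper} yields the upper bounds, with $\Lambda=N^{o(1)}$ in models (E) and (L) when $\tau<1$. Since $K_b$ is of order $T^b$, we have $K_b^{1/d}=o(\log N)$ and $\delta(K_b)=N^{-o(1)}$. Proposition~\ref{prop:lower} yields the lower bounds.

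(iii) Here $b\to\infty$, $b=o(\sqrt T)$ and $b^2\log T\le\log N\le(b+1)^2\log T$. It suffices to show that $T^{-Cb}\le\mathcal R_{N,T}(\GG_{\rm H})\le T^{-cb}$ for large $N$. For large $N$,
\[
\binom T{2b+1}\Big/\binom Tb\ge\Bigl(\frac{T-2b}{2b+1}\Bigr)^{b+1}\ge T^{(b+1)/2}
\quad\text{and}\quad\binom T{\le b}\le(b+1)\binom Tb,
\]
so $R_b\ge T^{b/2}$. Apply Lemma~\ref{lem:approx}(ii) with $l=\lfloor b/5\rfloor$ and $n=\lfloor T^{b/(5d)}\rfloor$. The dimension is at most $(2T)^{b/5+d}T^{b/5}\le T^{b/2}$. Hence
\[
\eta_b(g)^{1/j}\le4(T+1)^{1/2}(Cn^{-s})^{l/j}\le T^{-cb}.
\]
Also $N^{-1/(2j)}\le T^{-b/6}$. Theorem~\ref{thm:upper} gives the upper bound, the factor $T^5$ being absorbed because $b\to\infty$.

For the lower bound, $K_b\le(2T+1)^b$ gives $\delta(K_b)\ge T^{-Cb}$, while $N^{-1/(4b+2)}\ge T^{-(b+1)}$. The claim follows from Proposition~\ref{prop:lower}.
\end{proof}

\setlength{\bibsep}{2pt}
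\begin{thebibliography}{99}

\bibitem[Ahn et al.(2013)]{ALS2013}
Ahn, S.~C., Y.~H. Lee and P.~Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.

\bibitem[Allman et al.(2009)]{AMR2009}
Allman, E.~S., C.~Matias and J.~A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

\bibitem[Baker and Graves-Morris(1996)]{BGM1996}
Baker, G.~A. and P.~Graves-Morris (1996). \emph{Pad\'e Approximants}, 2nd ed. Cambridge University Press.

\bibitem[Beyhum and Mugnier(2025)]{BM2025}
Beyhum, J. and M.~Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

\bibitem[Bonhomme et al.(2022)]{BLM2022}
Bonhomme, S., T.~Lamadon and E.~Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90, 625--643.

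\bibitem[Bonhomme and Manresa(2015)]{BoM2015}
Bonhomme, S. and E.~Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.

\bibitem[Chen and Freeman(2026)]{CF2026}
Chen, K. and H.~Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

\bibitem[Freeman and Kristensen(2026a)]{FK2026a}
Freeman, H. and D.~Kristensen (2026a). Identification and estimation in panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.

\bibitem[Freeman and Kristensen(2026b)]{FK2026b}
Freeman, H. and D.~Kristensen (2026b). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

\bibitem[Freeman and Weidner(2023)]{FW2023}
Freeman, H. and M.~Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics} 237, 105498.

\bibitem[Freyberger(2018)]{Freyberger2018}
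Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies} 85, 1824--1851.

\bibitem[Gassiat et al.(2022)]{GLL2022}
Gassiat, \'E., S.~Le~Corff and L.~Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.

\bibitem[Heinrich and Kahn(2018)]{HK2018}
Heinrich, P. and J.~Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

\bibitem[Holtz-Eakin et al.(1988)]{HNR1988}
Holtz-Eakin, D., W.~Newey and H.~S. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.

\bibitem[Hu and Schennach(2008)]{HS2008}
Hu, Y. and S.~M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

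\bibitem[Kasahara and Shimotsu(2009)]{KS2009}
Kasahara, H. and K.~Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.

\bibitem[Kayal(2012)]{Kayal2012}
Kayal, N. (2012). An exponential lower bound for the sum of powers of bounded degree polynomials. \emph{Electronic Colloquium on Computational Complexity}, TR12-081.

\bibitem[Tao and Vu(2006)]{TV2006}
Tao, T. and V.~Vu (2006). \emph{Additive Combinatorics}. Cambridge University Press.

\bibitem[Teicher(1963)]{Teicher1963}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 34, 1265--1269.

\bibitem[Timan(1963)]{Timan1963}
Timan, A.~F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

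\bibitem[van den Dries(1998)]{vdD1998}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Wu and Yang(2020)]{WY2020}
Wu, Y. and P.~Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\end{thebibliography}

\end{document}
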